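# One-Parameter Families of Optimization Problems: Degeneracy Forced by Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regular one-parameter family of equality constrained problems, critical points appear and disappear at generalized critical points of Type 2 and Type 3. The points of Type 3 are fixed by the constraints. We ask how many points of Type 2 remain when the objective function is chosen as well as possible. We assume that the total feasible set is compact and that the points of Type 3 have distinct parameter values. Let $d$ be the dimension of the regular feasible sets. For $d\le2$, no point of Type 2 is needed. For every $d\ge3$, four points of Type 3 can force arbitrarily many. If $d\ge6$ and all regular feasible sets between the first and the last point of Type 3 are simply connected, then $2d-8$ points of Type 2 suffice, however many points of Type 3 there are. This bound is attained for $d\equiv2\pmod4$, and for no $d\ge6$ can it be lowered by more than 2.

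**Key Words.** Parametric optimization, generalized critical points, turning points, Morse index, elimination of cusps.

## 1. Introduction

Let $n>m\ge1$, put $d=n-m$, and let $f_0,\dots,f_m$ be real $C^\infty$-functions of $(x,t)\in\mathbb R^n\times\mathbb R$. We write $F_0=(f_1,\dots,f_m)$, $F=(f_0,F_0)$,
$$M=F_0^{-1}(0),\qquad M(t)=\{x\mid (x,t)\in M\},$$
and consider the problems
$$P(t):\quad\text{minimize } f_0(\cdot,t)\text{ on } M(t).$$
The restrictions of $f_0$ and of the coordinate $t$ to $M$ are denoted by $f$ and $\phi$.

**Definition 1.1.** The constraint map $F_0$ is *admissible* if $0$ is a regular value of $F_0$, the set $M$ is compact and nonempty, and $\phi$ is a Morse function with distinct critical values. We denote its critical points by $p_1,\dots,p_N$ and their values by $t_1<\dots<t_N$. All other values of $t$ are called regular.

For regular $t$, the feasible set $M(t)$ is a closed orientable $d$-manifold, possibly empty. It changes by a surgery at each $t_i$.

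A point of $M$ is a generalized critical point (g.c. point) if $D_xf_0,\dots,D_xf_m$ are linearly dependent there. Jongen, Jonker, and Twilt (Ref. 1) call $F$ *regular* if every g.c. point is of one of three types, and they prove that this is the generic situation. For admissible $F_0$, the types can be described as follows.

**Type 1.** The point is not one of the $p_i$, and it is a nondegenerate critical point of $f$ on $M(t)$.

**Type 2.** The point is not one of the $p_i$, and it is a cubic critical point of corank one which is generically unfolded by $t$. It is then a cusp of the map $(\phi,f):M\to\mathbb R^2$.

**Type 3.** The point is one of the $p_i$, the differential $df$ does not vanish there, and the Hessian of $\phi$ is nonsingular on $\ker df$. The characteristic number $\gamma$ of Ref. 1 is the Morse index of $\phi$ at $p_i$. We call it the *index* of $p_i$.

For regular $F$, the g.c. points form a compact one-dimensional manifold $\Sigma(F)$. Its turning points with respect to $t$ are exactly the points of Types 2 and 3. Each of them is a *birth* or a *death* of two critical points of $P(t)$, according as $t$ has a local minimum or a local maximum on $\Sigma(F)$.

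The two kinds of turning points have different origins. The points of Type 3 are $p_1,\dots,p_N$ for every objective, whereas the points of Type 2 depend on $f_0$. The genericity proof in Ref. 1 shows that every admissible $F_0$ can be completed to a regular $F$. So the following number is defined.

**Definition 1.2.** For admissible $F_0$, we denote by $\tau(F_0)$ the least number of points of Type 2 of a regular $F=(f_0,F_0)$.

Thus $\tau$ counts the failures of second-order regularity which the constraints impose on every objective function. One might expect it to grow with $N$. Our main result is that, for simply connected feasible sets of dimension $d\ge6$, it is bounded in terms of $d$ alone. We determine the best bound up to an error of 2, and exactly when $d\equiv2\pmod4$.

The theory of Ref. 1 was extended to inequality constraints in Ref. 2 and applied to pathfollowing in Ref. 3. To our knowledge, $\tau$ has not been studied. In singularity theory, Levine (Ref. 4) showed that all cusps of a map from $M$ to the plane can be removed when the Euler characteristic is even. His deformation changes both components of the map, and hence, in our setting, the feasible sets. Ikegami (Ref. 5) decides when two Morse functions are connected by a cobordism without cusps, but there the function $\phi$ on the cobordism is not prescribed.

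For prescribed $\phi$, Kobayashi (Ref. 6) constructs second components in certain examples, using cusps near the critical points. The work closest to ours is that of Gay and Kirby (Ref. 7). They construct $f$ for a given $\phi$ by placing each attaching sphere in a level set of $f$ and joining the resulting functions by generic paths. We borrow this scheme. Their construction introduces cusps as they are needed and does not aim to bound their number.

We also use ideas from the isotopy classification of minimal Morse functions, due to Matumoto (Ref. 8) and Sharko (Ref. 9). Lemma 3.4 below is a stable variant of their results, and the invariant $\theta$ in the proof of Theorem 2.4 is of the kind that they consider.

## 2. Statement of the Theorems

**Theorem 2.1.** (Curves and Surfaces). If $F_0$ is admissible and $d\le2$, then $\tau(F_0)=0$.

**Theorem 2.2.** (Knots). For all $d\ge3$, $m\ge1$, and $\ell\ge1$, there is an admissible $F_0$ with $N=4$ and $\tau(F_0)\ge2\ell$.

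The feasible sets in Theorem 2.2 are connected, but some of them have large fundamental groups. This suggests the following restriction.

**Definition 2.1.** An admissible $F_0$ is *simply connected* if $M(t)$ is connected and simply connected for every regular $t\in(t_1,t_N)$.

**Theorem 2.3.** (Uniform Bound). If $F_0$ is simply connected and $d\ge6$, then
$$\tau(F_0)\le 2d-8.$$
Moreover, an objective with $2d-8$ points of Type 2 can be chosen such that, for every regular $t\in(t_1,t_N)$, it has exactly one local minimizer and one local maximizer on $M(t)$.

**Theorem 2.4.** (Sharpness). For all $d\ge6$ and $m\ge1$, there is a simply connected $F_0$ with
$$\tau(F_0)\ge2d-10.$$
If $d\equiv2\pmod4$, there is one with $\tau(F_0)=2d-8$.

The manifold $M$ has trivial normal bundle, so its Stiefel–Whitney classes vanish and $\chi(M)$ is even. Hence
$$N\text{ is even.}\tag{1}$$
Births and deaths are equally numerous, so $\tau$ is even as well. For $d\ge6$, the largest value of $\tau$ on simply connected constraint maps is therefore $2d-8$ or $2d-10$.

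The idea behind Theorem 2.3 is that the objective decides whether a point of Type 3 is a birth or a death. Just after $t_1$, we create $d-4$ spare pairs of critical points. We then schedule the births of Type 3 as early as possible. With this schedule, the spare pairs are never used up, and they give enough room to pass every $p_i$. They are removed just before $t_N$.

## 3. Proof of the Theorems

The types depend only on $f$, and every smooth function on $M$ extends to $\mathbb R^{n+1}$. So we work on $M$. After a small perturbation, which does not change their number, the points of Types 2 and 3 have distinct parameter values.

A point of Type 2 has *degree* $j$ if the two critical points meeting there have indices $j-1$ and $j$. Two Morse functions are *equivalent* if they are joined by a path of Morse functions; critical values may coincide along the path. Over an interval of regular values, $M$ is a product, and such a path defines an $f$ with g.c. points of Type 1 only.

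Let $p$ be a critical point of $\phi$ of index $k$ and value $\bar t$. A Morse chart at $p$ has coordinates $(u,v)\in\mathbb R^k\times\mathbb R^{d+1-k}$ with
$$\phi=\bar t-|u|^2+|v|^2 .$$
For small $\epsilon>0$, the *attaching sphere* is $\{v=0\}\subset M(\bar t-\epsilon)$, and the *belt sphere* is $\{u=0\}\subset M(\bar t+\epsilon)$. Up to sign, their homology classes do not depend on the chart. The substitution $t\mapsto-t$, which we call time reversal, exchanges these spheres. It also exchanges births with deaths, and the index $k$ with $d+1-k$.

**Lemma 3.1.** (a) If $F$ is regular and $p$ is a birth, then in some Morse chart $f$ is a function of $v_1$ with positive derivative. The two new critical points are the minimum and the maximum of $f$ on the belt sphere. Their indices are $k$ and $d-k$, respectively. If $p$ is a death, the vanishing critical points have indices $k-1$ and $d+1-k$.

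(b) Let $k\le d$, fix a Morse chart, and let $\epsilon$ be small. Let $g$ be a Morse function on $M(\bar t-\epsilon)$ such that, on the attaching sphere,
$$g\text{ is constant and }dg\text{ is a positive multiple of }dv_1.\tag{2}$$
Then some function equivalent to $g$ extends over $\phi^{-1}[\bar t-\epsilon,\bar t+\epsilon]$ in such a way that $p$ is a birth of Type 3 and all other g.c. points are of Type 1.

**Proof.** (a) Use $f$ as a coordinate at $p$. The Morse lemma with a parameter gives $\phi=\bar t+\psi(f)+q(z)$, where $q$ is a nondegenerate quadratic form and $\psi$ has a nondegenerate critical point with value $0$ at $f(p)$. Locally, $\Sigma(F)=\{z=0\}$. Thus $p$ is a birth if and only if $\psi''>0$, and then we take $v_1=\pm\sqrt\psi$. The indices can be read off from
$$v_1=\pm\big(\epsilon+|u|^2-v_2^2-\dots-v_{d+1-k}^2\big)^{1/2}.$$
The statement about deaths follows by time reversal.

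(b) Choose $\rho>0$ and $\epsilon<\rho^2/4$ such that $H=\{|v|\le\rho,\ |\phi-\bar t|\le\epsilon\}$ lies in the chart. By (2) and the uniqueness of tubular neighborhoods, an isotopy makes $g$ equal to $v_1+\text{const}$ near the attaching sphere. After a radial contraction in $v$ and an increasing affine change of $g$, we have $g=v_1$ on all of $H\cap M(\bar t-\epsilon)$.

Outside $H\cap\{|v|<\rho/2\}$, choose a vector field $Z$ with $Z\phi=1$, such that $Zv=0$ in $H$. Put $f=v_1$ on $H$, and extend $g$ to the complement of $H$ by making it constant along $Z$. The two definitions fit smoothly, and $f$ has the required properties. □

We first settle the two special cases. The examples will be obtained from the following lemma.

**Lemma 3.2.** Let $\emptyset=\Omega_0,\Omega_1,\dots,\Omega_N=\emptyset$ be compact smooth domains in $\mathbb R^{d+1}$. Suppose that, of any two consecutive domains, one arises from the other by attaching a handle inside $\mathbb R^{d+1}$. Then, for every $m\ge1$, there is an admissible $F_0$ whose regular feasible sets are successively diffeomorphic to the $\partial\Omega_i$. Attaching a $k$-handle gives a point of index $k$, and removing one gives a point of index $d+1-k$.

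**Proof.** After adding a collar, the region between two consecutive boundaries carries a Morse function with one critical point, constant on both boundaries. Take its graph in $\mathbb R^{d+1}\times\mathbb R$, turned upside down if the handle is removed. Join consecutive graphs by vertical cylinders and round the edges. The resulting hypersurface bounds a compact region, so it is the regular zero set of a function $f_1$. For $m>1$, add $m-1$ variables and constrain them to vanish. □

**Case 1. $d\le2$ (Theorem 2.1).** Call a Morse function on a closed curve or surface *simple* if it has one minimum and one maximum on each component. Any two simple functions on the same manifold are equivalent. This is elementary for $d=1$. For $d=2$, it follows from the theorem of Matveev and Sharko: Morse functions on a closed connected surface with the same number of critical points of each index are equivalent (see Ref. 10).

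Hence it suffices to pass each $p_i$ with simple functions on both sides. Since the feasible sets are orientable, there are three possibilities up to time reversal.

(i) A sphere is created. Take $f=v_1$.

(ii) A component is split in two, and $k=d$. The attaching sphere separates that component. Choose a simple $g$ that has this sphere as a regular level and increases with $v_1$. Lemma 3.1(b) adds a maximum to the lower part and a minimum to the upper part.

(iii) The genus of a component increases, with $d=2$ and $k=1$. A diffeomorphism moves any simple function to one that satisfies (2) at the two points of the attaching sphere. Lemma 3.1(b) adds two saddle points.

In each case, the new function is simple. □

**Case 2. Knotted feasible sets (Theorem 2.2).** Let $X\subset D^3$ be the exterior of an arc in which $\ell$ trefoils are tied, and put
$$\Omega=X\times[0,1]^{d-2}\subset B=D^3\times[0,1]^{d-2},$$
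with corners rounded. The ball $B$ arises from $\Omega$ by attaching a 2-handle. Apply Lemma 3.2 to the sequence $\emptyset,B,\Omega,B,\emptyset$.

The group $\pi_1(\partial\Omega)$ maps onto $\pi_1(X)$. Each trefoil group maps onto $\mathbb Z/3\rtimes\mathbb Z/2$, with a meridian going to a reflection. Hence $\pi_1(X)$ maps onto $(\mathbb Z/3)^\ell\rtimes\mathbb Z/2$, which needs $\ell+1$ generators. A Morse function on $\partial\Omega$ therefore has at least $\ell+1$ critical points of index $1$, and at least $\ell+1$ of index $d-1$. In all, it has at least $2\ell+4$.

Each point of Type 2 or 3 creates at most two critical points, and only two points of Type 3 precede $\partial\Omega$. So at least $\ell$ points of Type 2 precede a generic $t\in(t_2,t_3)$. By time reversal, at least $\ell$ follow it. □

For the general case, we need to keep count of the critical points. Let $g$ be a Morse function with $c_i$ critical points of index $i$ on a closed $d$-manifold $V$, and put $C_g(s)=\sum c_is^i$. Let $\partial_j$ be the differential from degree $j$ to degree $j-1$ in its integral Morse complex. For a prime field $K$, let $P^K_V$ be the Poincaré polynomial of $V$, and let $r_j^K$ be the rank of $\partial_j$ over $K$. Then
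$$C_g(s)=P^K_V(s)+(1+s)\sum_jr_j^Ks^{j-1}.\tag{3}$$
Thus the $r_j^K$ depend only on $V$ and $C_g$. The number $\sigma_j=\min_Kr_j^K$ is the number of elementary divisors of $\partial_j$ that equal 1.

For regular $F$, the numbers $r_j^K$ of $f|_{M(t)}$ are nonnegative functions of $t$. They vanish just after $t_1$ and just before $t_N$. A point of Type 2 and degree $j$ changes $r_j^K$ by $\pm1$ and leaves the others fixed. The next lemma gives the effect of a point of Type 3.

**Lemma 3.3.** Let $p$ have index $k$, $1\le k\le d$. For each $K$, there is a number $e^K(p)\in[0,1]$, equal to $0$ or $1$ unless $2k=d+1$, such that the Poincaré polynomial of $M(t)$ changes at $p$ by
$$s^k+s^{d-k}-\big(1-e^K(p)\big)(1+s)\big(s^{k-1}+s^{d-k}\big).\tag{4}$$
In particular, the sum of the Betti numbers changes by $4e^K(p)-2$. Put $e(p)=1$ for a birth and $e(p)=0$ for a death. Then $\sum_jr_j^Ks^{j-1}$ changes at $p$ by
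$$\big(e(p)-e^K(p)\big)\big(s^{k-1}+s^{d-k}\big).\tag{5}$$

**Proof.** Let $W$ be the cobordism from $V=M(\bar t-\epsilon)$ to $V'=M(\bar t+\epsilon)$. Put $\nu=1$ if the attaching sphere is nonzero in the homology of $V$ over $K$, and $\nu=0$ otherwise. Define $\nu'$ in the same way for the belt sphere in $V'$. Then
$$P_W^K-P_V^K=s^k-\nu(1+s)s^{k-1},\qquad P^K_W-P^K_{V'}=s^{d+1-k}-\nu'(1+s)s^{d-k}.$$
Hence
$$P^K_{V'}-P^K_V=s^k+s^{d-k}-(1+s)\big[\nu s^{k-1}+(1-\nu')s^{d-k}\big].$$
Poincaré duality forces $\nu=1-\nu'$ unless $k-1=d-k$. This gives (4), with $e^K=(1-\nu+\nu')/2$.

By Lemma 3.1(a), the polynomial $C_g$ changes by (4) with $e$ in place of $e^K$. Now (5) follows from (3). □

For $2\le j\le(d+1)/2$, let $G_j$ be the set of those $p_i$ whose index is $j$ or $d+1-j$. By (5), the only points of Type 3 that affect $r_j^K$ or $r^K_{d+1-j}$ are those of $G_j$, and they affect both equally.

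We use rearrangement, the basis theorem, and the Whitney trick from Ref. 11 (Theorems 4.8, 7.6, and 6.6). The first two are carried out by paths of Morse functions. We also use the following three results.

**(S)** (Smale, Ref. 12; see Ref. 9 for cobordisms.) Let $W$ be a compact simply connected cobordism of dimension at least 6, each end of which is empty or simply connected. Then $W$ has a Morse function with $\sigma_j=0$ for all $j$.

**(H)** (Hudson, Ref. 13.) Let $Y$ and $V_0$ be closed manifolds with $\dim V_0-\dim Y\ge3$. Every smooth concordance $Y\times[0,1]\to V_0\times[0,1]$ can be carried to a product embedding by an ambient isotopy fixed on $V_0\times\{1\}$.

**(C)** (Cerf, Ref. 14.) Let $V_0$ be closed and simply connected, of dimension at least 5. The space of functions $V_0\times[0,1]\to[0,1]$ without critical points, equal to $0$ and $1$ on the respective ends, is connected.

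Let $V$ be closed and simply connected, of dimension $d\ge6$. We call a polynomial $C$ *ample* for $V$ if the numbers defined from it by (3) satisfy, for all $K$,
$$r_j^K\ge1\quad(3\le j\le d-2),\qquad r_j^K=0\quad\text{otherwise}.$$
A Morse function with an ample polynomial has one minimum, one maximum, and no critical points of index $1$ or $d-1$.

**Lemma 3.4.** Two Morse functions $g,g'$ on $V$ with the same ample polynomial are equivalent.

**Proof.** We may assume that both functions are self-indexing and that they agree near the minimum and near the maximum. Let $2\le k\le d-3$. Suppose inductively that $g$ and $g'$ agree on a common sublevel set which contains exactly the critical points of index less than $k$. Remove this set and a disc around the maximum. We obtain a simply connected cobordism $W$ whose lower end $V_0$ is simply connected.

It suffices to deform the functions on $W$, keeping them constant and regular on each end, since such a deformation can be made stationary near $\partial W$. Let $D_1,\dots,D_c$ and $D'_1,\dots,D'_c$ be the cores of the $k$-handles of $g$ and $g'$, parametrized by Morse charts.

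*Step 1. We can arrange that $[D'_i]=[D_i]$ in $H_k(W,V_0)$.* Both families generate $A=H_k(W,V_0)=\operatorname{coker}\partial_{k+1}$. Since $\sigma_{k+1}\ge1$, the group $A$ can be generated by fewer than $c$ elements. In this situation, any two generating $c$-tuples differ by an element of $GL_c(\mathbb Z)$.

To see this, write $A=\langle w\rangle\oplus A'$, where $A'$ needs one generator fewer than $A$, and where the order of $w$ is infinite or equal to the exponent of $A$. Elementary operations bring a generating tuple to the form $(w+w_1,w_2,\dots,w_c)$ with all $w_i\in A'$. By the choice of $w$, the elements $w_2,\dots,w_c$ generate $A'$. So we can remove $w_1$ and proceed by induction.

The basis theorem realizes the required element of $GL_c(\mathbb Z)$ by a deformation of $g'$.

*Step 2. The two families of parametrized discs are then isotopic, with boundaries staying in $V_0$.* By general position, the $D'_i$ miss the ascending manifolds of the critical points of $g$ of index greater than $k$. So we can push them into the union $W_k$ of a collar of $V_0$ and the $k$-handles of $g$.

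In $H_k(W_k,V_0)$, the difference $[D'_i]-[D_i]$ is an integral combination of attaching spheres of $(k+1)$-handles. Sliding $D'_i$ across the core of such a handle is an isotopy in $W$, and it adds or subtracts the corresponding sphere. We may therefore assume that $D'_i$ has intersection number $\delta_{il}$ with the cocore $D^*_l$ of the $l$th $k$-handle.

The complement of the cocores in $W_k$ is homotopy equivalent to $V_0$, hence simply connected. Also $2\le k\le d-3$. So the Whitney trick applies. Afterwards, $D'_i$ meets the cocores only in one positive transverse point of $D^*_i$. A further isotopy makes $D'_i$ and $D_i$ agree near their centers, with this point as the center.

Except for small central discs on which they agree, both families now lie in a collar of $V_0$ swept out by gradient lines of $g$. In this collar, the $D_i$ form a product embedding and the $D'_i$ form a concordance, and the two agree near the upper end. The codimension is $d-k\ge3$, so (H) completes the isotopy.

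*Step 3. The induction step.* Extend the isotopy to $W$. Tubular neighborhoods of a disc are unique up to isotopy and an orthogonal map of the fiber, and orthogonal maps preserve the Morse model. Using also the uniqueness of collars, we can arrange that $g'=g$ on a neighborhood $U$ of $V_0\cup D_1\cup\dots\cup D_c$.

Now lower the critical values of index $k$ almost to the level of $V_0$, by one and the same deformation supported in $U$ (Ref. 15, Lemma 2.1). A sublevel set slightly above these values then lies in $U$ and is common to both functions. This completes the induction step.

After the step $k=d-3$, only critical points of index $d-2$ remain in $W$. Apply Steps 1–3 to $-g$ and $-g'$ with $k=2$, starting from the upper end. Here the conclusion of Step 1 holds because both families are bases of a free abelian group. We are left with a cobordism with simply connected ends on which neither function has critical points, and (C) finishes the proof. □

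**Lemma 3.5.** Let $C$ be ample for $V$. Let $S^{k-1}\times\mathbb R^{d+1-k}$ be embedded in $V$, with second coordinate $v$, and let $2\le k\le d-2$. Then some Morse function $g$ with $C_g=C$ satisfies (2) on $S=S^{k-1}\times\{0\}$.

**Proof.** It suffices to find a $g$ that satisfies (2), has one minimum, one maximum, and no critical points of index $1$ or $d-1$, and has $\sigma_j\le1$ for all $j$. Indeed, by (3) we then have
$$C-C_g=(1+s)\sum_{j=3}^{d-2}n_js^{j-1}$$
with integers $n_j\ge0$, and we insert $n_j$ cancelling pairs of degree $j$ away from $S$.

Let $k=2$. Take a function on $V$ as in (S) and a small circle in one of its regular levels. This circle is isotopic to $S$. Any two nonvanishing conormal fields along $S$ are homotopic, because $\pi_1(S^{d-2})=0$. Hence a diffeomorphism of $V$ achieves (2).

Let $k\ge3$, and put
$$T=S^{k-1}\times\{v\mid |v+(1,0,\dots,0)|\le1\}.$$
Then $S\subset\partial T$, and $\partial/\partial v_1$ is the outward normal along $S$. Both $\partial T\cong S^{k-1}\times S^{d-k}$ and the complement of $T$ are simply connected. On $T$, take a Morse function with top level $\partial T$ and with two critical points, of indices $0$ and $k-1$. Continue it over the complement by (S).

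The function on the complement has one maximum and no critical points of index $0$, $1$, or $d-1$, as its relative homology shows. Up to zero columns, each matrix $\partial_j$ of the combined function arises from that of the complement by adding at most one row. Hence $\sigma_j\le1$. □

**Proof of Theorem 2.3.** Since $F_0$ is simply connected, every $p_i$ with $1<i<N$ has index between $2$ and $d-1$, and so belongs to exactly one $G_j$. The proof of Lemma 3.3 shows that $e^K=1$ at points of index 2 and $e^K=0$ at points of index $d-1$, for every $K$.

We claim that the numbers
$$N_j=\sum_{p\in G_j}e^K(p)$$
are integers and do not depend on $K$. The first and last regular feasible sets are spheres, so the changes (4) over $p_2,\dots,p_{N-1}$ add up to zero. Subtracting these identities for two fields shows that $N_j$ is independent of $K$, because the polynomials $s^{j-1}+s^{d-j}$ are linearly independent. Setting $s=1$ gives $\sum_jN_j=(N-2)/2$, which is an integer by (1). Each $N_j$ with $2j\ne d+1$ is an integer by Lemma 3.3. Hence so is the remaining one, if it occurs.

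We now prescribe the births and deaths. On $G_2$, put $e=e^K$. For $j\ge3$, put $e=1$ at the first $N_j$ points of $G_j$, and $e=0$ at the others. The numbers $e^K(p)$ lie in $[0,1]$ and have sum $N_j$ on $G_j$. Therefore
$$\sum_{p\in G_j,\ \phi(p)<t}\big(e(p)-e^K(p)\big)\ge0\quad\text{for all }t\text{ and all }K,\tag{6}$$
with equality for $t=t_N$.

Put
$$C_1=1+s^d+(1+s)\sum_{j=3}^{d-2}s^{j-1}.$$
For $1<i<N$, let $C_i$ arise from $C_{i-1}$ by the change which Lemma 3.1(a) assigns to the prescribed birth or death at $p_i$. By (5) and (6), the polynomial $C_i$ is ample for the feasible sets over $(t_i,t_{i+1})$, and $C_{N-1}=C_1$.

Suppose that $1<i<N$ and that $p_i$ is to be a birth. Its index lies between $2$ and $d-2$. By Lemmas 3.5 and 3.1(b), we can define $f$ over a short interval around $t_i$, without points of Type 2, with polynomial $C_{i-1}$ before $t_i$ and polynomial $C_i$ after $t_i$. A prescribed death has index between $3$ and $d-1$ and is treated by time reversal.

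Near $p_1$, let $f$ be a coordinate of a Morse chart. Just after $t_1$, insert one birth of Type 2 of each degree $3,\dots,d-2$. This produces the polynomial $C_1$. Do the same at $p_N$, with time reversed.

In each interval $(t_i,t_{i+1})$, it remains to join two Morse functions with the same ample polynomial $C_i$. Lemma 3.4 does this without points of Type 2. The resulting $f$ has $2(d-4)$ points of Type 2, and it has one local minimizer and one local maximizer on each nonempty regular feasible set. □

The lower bound rests on two restrictions which a birth imposes on its belt sphere. Part (b) below is the cup product argument of Lusternik and Schnirelmann.

**Lemma 3.6.** Let $F$ be regular, and let $p$ be a birth of Type 3 and index $d-c$, $c\ge1$. Put $V=M(\bar t+\epsilon)$ and $g=f|_V$, and let $b\subset V$ be the belt sphere.

(a) In the Morse complex of $g$, the class $[b]\in H_c(V)$ is represented by a cycle in which some critical point has coefficient $\pm1$.

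(b) Let $K=\mathbb Z/5$, and suppose that $r^K_{c+1}=r^K_{d-c}=0$ for $g$. Then there are classes $\omega,\omega'\in H^c(V;K)$, both nonzero on $[b]$, such that
$$\omega\cup\omega'=0,\qquad\omega\cup\beta\omega'=0,$$
where $\beta$ is the Bockstein homomorphism.

**Proof.** (a) The coefficients of a representing cycle are the intersection numbers of $b$ with the ascending manifolds of the critical points of index $c$. By Lemma 3.1(a), the function $g|_b$ has a unique, nondegenerate maximum at a critical point $q^+$ of index $c$. So the ascending manifold of $q^+$ meets $b$ only at $q^+$, and it does so transversally.

(b) Let $q^-$ be the minimum of $g|_b$, and choose a regular value $\lambda$ between $g(q^-)$ and $g(q^+)$. Since $r^K_{c+1}=0$, the cochain dual to $q^+$ is a cocycle over $K$. Its class $\omega$ is nonzero on $[b]$ by (a), and it vanishes on $\{g\le\lambda\}$.

The Morse complex of $-g$ is dual to that of $g$. Since $r^K_{d-c}=0$, the same argument applies to $-g$ and $q^-$. It gives a class $\omega'$ which is nonzero on $[b]$ and vanishes on $\{g\ge\lambda\}$. Then $\beta\omega'$ vanishes there too. The two sets cover $V$, so both products are zero. □

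**Proof of Theorem 2.4.** Put $K=\mathbb Z/5$. For each integer $c$ with $2\le c\le(d-2)/2$, we choose a closed $(c-1)$-connected manifold $E\subset\mathbb R^d\times\{0\}$ of dimension at most $d-2$, as follows.

(E1) If $c$ is even, let $E=S^c\times S^c$, and let $\xi,\xi'\in H_c(E)$ be the classes of the factors.

(E2) If $c$ is odd and $2c+3\le d$, let
$$E=\{z\in S^{2c+3}\subset\mathbb C^{c+2}\mid z_0^5+z_1^2+\dots+z_{c+1}^2=0\}.$$
This Brieskorn manifold has dimension $2c+1$, and $H_c(E)=\mathbb Z/5$ (Ref. 16). Let $\xi$ be a generator.

(E3) If $c$ is odd and $2c+2=d$, let $E=S^c$, with fundamental class $\xi$.

Let $T$ be a tubular neighborhood of $E$ in $\mathbb R^{d+1}$. Each class in $H_c(T)$ is represented by a sphere in $\partial T$ near the copy of $E$ pushed upward. Such a sphere bounds a disc outside $T$ in the upper half-space. Since $2(c+1)<d+1$, finitely many such discs can be made embedded and disjoint, and can be thickened to $(c+1)$-handles.

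Attach handles along $\xi-\xi'$ and $5\xi$ in case (E1), no handle in case (E2), and one handle along $5\xi$ in case (E3). Call the resulting domain $Q_c$. Its reduced homology consists of $\mathbb Z/5$ in degree $c$, generated by $\xi$, and, in cases (E1) and (E2), of $\mathbb Z$ in degree $\dim E$.

We also prepare two further handles, along spheres $b$ and $a$ that represent $\xi$ and $2\xi$. Attaching one of them to $Q_c$ gives a domain $Q_c^b$ or $Q_c^a$. These two domains have torsion-free homology, and their Betti sums over $K$ are one less than that of $Q_c$. All these domains and their boundaries are simply connected.

For any domain $\Omega\subset\mathbb R^{d+1}$, the Mayer–Vietoris sequence and Alexander duality give
$$H_i(\partial\Omega)\cong H_i(\Omega)\oplus H^{d-i}(\Omega),\tag{7}$$
where the second summand comes from the exterior of $\Omega$ in $S^{d+1}$. Let $\iota:E\to\partial Q_c$ be the copy of $E$ pushed downward. It is null-homotopic in the exterior, and so are $a$ and $b$. Since $d-c>c+1$, it follows that
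$$\operatorname{Tors}H_c(\partial Q_c)=\langle[b]\rangle\cong\mathbb Z/5,\qquad[a]=2[b],\qquad\iota_*\xi=[b],\tag{8}$$
and that $\iota_*\xi'=[b]$ in case (E1).

We apply Lemma 3.2 to the following sequence of domains. Boundary connected sums are formed away from $\iota(E)$ and from the handles above.

1. Build the boundary connected sum of all $Q_c^b$ from the empty set, using a handle decomposition as in (S).
2. For $c=2,3,\dots$ in turn, remove the handle along $b$ from the summand $Q_c^b$, and then attach the handle along $a$. This gives a point $y_c$ of index $d-c$ with belt sphere $b$, followed by a point $z_c$ of index $c+1$ with attaching sphere $a$.
3. Dismantle the boundary connected sum of all $Q_c^a$, using a handle decomposition as in (S).

Apart from the 0-handles, the handles in stages 1 and 3 have indices between $3$ and $d-2$. So the resulting $F_0$ is simply connected. Because the homology is torsion-free, each handle attached in stage 1 raises the Betti sum of the domain by one, and each handle removed in stage 3 lowers it by one. By (7) and Lemma 3.3, we have $e^K=1$ in stage 1 and at each $y_c$, and $e^K=0$ at each $z_c$ and in stage 3.

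Now let $f_0$ be any objective for which $F$ is regular. Fix $c$, and put $j=c+1$ and $j'=d-c$, so that $j<j'$. In the order of time, $G_j$ consists of points with $e^K=1$, the last of which is $y_c$, followed by points with $e^K=0$, the first of which is $z_c$. Identify the feasible sets between $y_c$ and $z_c$ with one manifold $V$. It is the connected sum of $\partial Q_c$ and manifolds with torsion-free homology, so (8) holds in $V$.

*(i) There are points of Type 2 of degree $j$ and of degree $j'$.* Suppose that there is none of degree $j$. By (5), the nonnegative number $r_j^K$ cannot increase up to and including $y_c$. Hence it stays zero, and $y_c$ is a birth. By time reversal, $z_c$ is a death.

Between these two points, $r_j^K=0$, and so $r_j^{\mathbb Q}=1$ by (8). The $c$-cycles of the Morse complex that represent torsion classes therefore form an infinite cyclic group $L$. Let $\theta\in H_c(V)$ be the class of a generator of $L$; it is defined up to sign.

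As $t$ varies, the Morse complex changes in only two ways (Ref. 17). It undergoes isomorphisms compatible with the identification of its homology with $H_*(V)$. At a point of Type 2 and degree $i$, it gains or loses an acyclic summand $\mathbb Z\to\mathbb Z$ in degrees $i$ and $i-1$. Since $i\ne j$, neither change affects $\pm\theta$.

Just after $y_c$, Lemma 3.6(a) represents $[b]$ by an element of $L$ which is not a proper multiple of any chain. This element generates $L$, so $\theta=\pm[b]$. By time reversal, $\theta=\pm[a]$ just before $z_c$. This contradicts (8), since $2\not\equiv\pm1\pmod5$.

Thus there is a point of Type 2 of degree $j$. Applying this to $-f_0$ gives one of degree $j'$.

*(ii) In cases (E1) and (E2), the points of Type 2 of degree $j$ or $j'$ include a birth and a death.* Suppose that they include no birth. As in (i), the point $y_c$ is then a birth, and $r^K_j=r^K_{j'}=0$ just after it. Take $\omega,\omega'$ from Lemma 3.6(b), and let $\mu,\mu'\in K$ be their nonzero values on $[b]$.

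In case (E1), the class $\iota^*\omega$ takes the value $\mu$ on both factors of $E$, and $\iota^*\omega'$ takes the value $\mu'$ on both. As $c$ is even, $\iota^*(\omega\cup\omega')$ takes the value $2\mu\mu'\ne0$ on $[E]$.

In case (E2), the spaces $H^c(E;K)$ and $H^{c+1}(E;K)$ are one-dimensional, and $\beta$ is an isomorphism between them. The classes $\iota^*\omega$ and $\iota^*\omega'$ are nonzero by (8). So $\iota^*(\omega\cup\beta\omega')\ne0$ by Poincaré duality.

Either conclusion contradicts Lemma 3.6(b). Hence there is a birth. Time reversal, with $a$ in place of $b$, gives a death.

*(iii) The count.* The difference $r_j^K-r_{j'}^K$ is not changed by points of Type 3, and it vanishes at both ends. Hence the number of births minus the number of deaths of Type 2 is the same in degree $j$ as in degree $j'$. In particular, the total number of points of Type 2 in these two degrees is even. By (i), it is at least 2.

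If it equals 2, there is one point of each degree, and the two are both births or both deaths. By (ii), this is impossible in cases (E1) and (E2). So each $c$ contributes at least four points of Type 2, except that case (E3) contributes at least two.

There are $\lfloor d/2\rfloor-2$ values of $c$, and their pairs of degrees are disjoint. Case (E3) occurs once if $d\equiv0\pmod4$, and not at all otherwise. The total is therefore at least $2d-8$ for $d\equiv2\pmod4$, and at least $2d-10$ for all other $d\ge6$. Together with Theorem 2.3, this proves Theorem 2.4. □

## 4. Final Remarks

The proof of Theorem 2.3 uses the constraint equations only through (1). It therefore gives the following version of Levine's theorem with one component held fixed. Let $\phi$ be a Morse function with distinct critical values on a closed connected manifold of dimension $d+1\ge7$ and even Euler characteristic. If all its nonempty regular levels are connected and simply connected, then $\phi$ is the first component of a map to the plane having only folds and at most $2d-8$ cusps.

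Two cases are left undecided. For $d\not\equiv2\pmod4$, we do not know which of $2d-10$ and $2d-8$ is the best bound. The missing two points would have to lie in the middle degrees. We also have no result for simply connected constraint maps with $3\le d\le5$, where Lemmas 3.4 and 3.5 are not available.

With inequality constraints, there are five generic types (Ref. 2), and the vanishing of a multiplier gives another way to create and destroy critical points. One may again fix the constraints and minimize the number of degenerate points over all objectives. We do not know whether a bound depending only on the dimension holds there under a comparable topological assumption.

## References

1. JONGEN, H. TH., JONKER, P., and TWILT, F., *One-Parameter Families of Optimization Problems: Equality Constraints*, Journal of Optimization Theory and Applications, Vol. 48, pp. 141–161, 1986.
2. JONGEN, H. TH., JONKER, P., and TWILT, F., *Critical Sets in Parametric Optimization*, Mathematical Programming, Vol. 34, pp. 333–353, 1986.
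3. GUDDAT, J., GUERRA VAZQUEZ, F., and JONGEN, H. TH., *Parametric Optimization: Singularities, Pathfollowing and Jumps*, Wiley, Chichester, England, 1990.
4. LEVINE, H. I., *Elimination of Cusps*, Topology, Vol. 3, Supplement 2, pp. 263–296, 1965.
5. IKEGAMI, K., *Cobordism Group of Morse Functions on Manifolds*, Hiroshima Mathematical Journal, Vol. 34, pp. 211–230, 2004.
6. KOBAYASHI, M., *On the Cusped Fan in a Planar Portrait of a Manifold*, arXiv:math/0703534, 2007.
7. GAY, D. T., and KIRBY, R., *Indefinite Morse 2-Functions: Broken Fibrations and Generalizations*, Geometry and Topology, Vol. 19, pp. 2465–2534, 2015.
8. MATUMOTO, T., *On the Minimal Ordered Morse Functions on Compact Simply-Connected Manifolds*, Publications of the Research Institute for Mathematical Sciences, Vol. 14, pp. 673–684, 1978.
9. SHARKO, V. V., *Functions on Manifolds: Algebraic and Topological Aspects*, American Mathematical Society, Providence, Rhode Island, 1993.
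10. MAKSYMENKO, S., *Path-Components of Morse Mappings Spaces of Surfaces*, Commentarii Mathematici Helvetici, Vol. 80, pp. 655–690, 2005.
11. MILNOR, J., *Lectures on the h-Cobordism Theorem*, Princeton University Press, Princeton, New Jersey, 1965.
12. SMALE, S., *On the Structure of Manifolds*, American Journal of Mathematics, Vol. 84, pp. 387–399, 1962.
13. HUDSON, J. F. P., *Concordance, Isotopy, and Diffeotopy*, Annals of Mathematics, Vol. 91, pp. 425–448, 1970.
14. CERF, J., *La Stratification Naturelle des Espaces de Fonctions Différentiables Réelles et le Théorème de la Pseudo-Isotopie*, Publications Mathématiques de l'IHÉS, Vol. 39, pp. 5–173, 1970.
15. LAUDENBACH, F., *A Proof of Reidemeister–Singer's Theorem by Cerf's Methods*, arXiv:1202.1130, 2012.
16. MILNOR, J., *Singular Points of Complex Hypersurfaces*, Princeton University Press, Princeton, New Jersey, 1968.
17. LAUDENBACH, F., *On the Thom–Smale Complex*, Astérisque, Vol. 205, pp. 219–233, 1992.
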